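# STABILITY AND BREAKDOWN OF A PI-REGULATED TRAFFIC MODEL AT THE EDGE OF LINEAR STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a traffic reservoir is held by pure integral action (ALINEA) at the storage that maximizes its outflow, the linearized loop is undamped. This paper treats that case, and its PI analogue, for the constrained discrete-time model of Karafyllis and Papageorgiou with a fixed smooth outflow function $f$. Except at two resonant gains, local stability is decided by the sign of $f'''+(f'')^2$, provided this number is not zero. In the stable case the error decays like $t^{-1/2}$, with a constant independent of the integral gain. For unimodal outflows that satisfy slope, non-degeneracy and feasibility conditions, and for all sufficiently small integral gains, we give a necessary and sufficient condition for global Input-to-State Stability outside a thin strip of parameters. The strip separates small or vanishing oscillations from traffic breakdown. An example with concave outflow shows that breakdown can recur forever although the equilibrium is unique and locally exponentially stable.

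## 1. Introduction

Ramp metering and urban gating keep the number of vehicles in a reservoir near a set-point by adjusting a bounded inflow. Karafyllis and Papageorgiou [1] model such a loop as follows:

$$\begin{aligned}x_{t+1}&=x_t-f(x_t)+\min(u_t+v_t,\,a-x_t),\\ u_{t+1}&=P\big(u_t-k_1(x_{t+1}-x_t)-k_2(x_{t+1}-x^*)\big).\end{aligned}\tag{1.1}$$

Here $x_t\in[0,a]$ is the storage, $u_t\in[b_{\min},b_{\max}]$ is the metered inflow, and $v_t\ge0$ is the uncontrolled inflow. The map $P$ is the projection onto $[b_{\min},b_{\max}]$, where $0\le b_{\min}<b_{\max}$. We take the outflow $f$ to be free of uncertainty, of class $C^1$ on $[0,a]$ and $C^4$ on $(0,a)$, with $0\le f(x)\le x$. The nominal inflow is $v^*$. As in the global analysis of [1], we assume throughout:

**(H1)** *The set-point $x^*\in(0,a)$ satisfies $b_{\min}+v^*<f(x^*)<b_{\max}+v^*<a-x^*$.*

The desired equilibrium is $(x^*,u^*)$, where $u^*=f(x^*)-v^*$. Define the *damping*

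$$c:=k_1+f'(x^*).$$

The linearization has characteristic polynomial $s^2-(2-c-k_2)s+1-c$. It is exponentially stable exactly in the triangle $c>0$, $k_2>0$, $2c+k_2<4$. Every sufficient condition in [1] assumes or implies exponential stability, and so requires $c>0$.

However, the ramp metering law ALINEA [2] has $k_1=0$, and the set-point is usually the maximizer of $f$, as [1] points out. This combination gives $c=0$ for every $k_2$, so it lies on the edge of the triangle. This leads to three questions:

1. Is the loop stable when $c=0$, and how does it respond to fluctuations of the inflow?
2. Near this edge, do local stability and uniqueness of the equilibrium imply global stability?
3. How far can the set-point be raised before traffic breaks down?

The answers depend on the function

$$\Lambda:=f'''+(f'')^2.$$

Theorem 2.1 answers the first question when $\Lambda(x^*)\ne0$ and $k_2\in(0,4)\setminus\{2,3\}$. For the other two, let $\ell$ be the value of $\Lambda/(2(f'')^2)$ at the point where $f'=-k_1$. Suppose that assumption (H2) of Section 3 holds, that $k_2$ is sufficiently small, and that there is no second equilibrium. We prove the following classification.

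| Parameters | Behavior |
|---|---|
| $c+\ell k_2\ge k_2^{4/3}$, $c\ge0$ | Global asymptotic stability and Input-to-State Stability (ISS) |
| $c+\ell k_2\ge k_2^{4/3}$, $c<0$ | Unstable, but the storage ends within $O(\sqrt{k_2}\log(1/k_2))$ of $x^*$ |
| $c+\ell k_2\le-k_2^{4/3}$ | Every solution starting in light traffic meets the storage constraint infinitely often |

Low-gain integral control theory [3,4] assumes exponentially stable plant equilibria, which fails at capacity. The PI theory of [5] concerns unconstrained continuous-time loops whose proportional gain dominates the slope of the plant. The bottleneck analysis of [6] concerns a continuous-time model with capacity drop.

The mechanism behind the table is a canard explosion [7]. For differential equations it was analyzed by Krupa and Szmolyan [8,9], from whom we take the scaling and the first integral used in Section 3. For maps, Shilnikov and Rulkov [10] computed a Lyapunov coefficient and observed canards in a piecewise quadratic neuron model. Canard connections and their thresholds are studied for Kahan discretizations in [11] and for Runge–Kutta schemes in [12], and [13] approximates fast-slow maps locally by flows. A global stability theorem needs more than a local canard threshold. One must control the constraints and exclude all nontrivial recurrent motion, including resonant periodic orbits. We do this with explicit barriers and an identity satisfied by invariant measures.

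Section 2 deals with question 1 and Section 3 with questions 2 and 3. Examples follow in Section 4, and Section 5 lists the cases left open.

**Notation.**

* Unless inputs are mentioned, $v_t\equiv v^*$.
* *Spillback* occurs at time $t$ if $u_t+v^*>a-x_t$.
* A *gridlock equilibrium* is a point $(x,b_{\min})$ with $x\in(x^*,a]$ and $f(x)=\min(b_{\min}+v^*,a-x)$. Its absence is one of the necessary conditions in [1, Theorem 3.5].
* ISS is meant in the sense of [15], with input $v-v^*$ and state space $[0,a]\times[b_{\min},b_{\max}]$.

## 2. Local Results

If $c=0$ and $0<k_2<4$, the storage in the linearized loop oscillates with the constant amplitude $\rho$ given by

$$\rho^2=(x-x^*)^2+\frac{4\big(u-u^*+(k_1+k_2/2)(x-x^*)\big)^2}{k_2(4-k_2)}.$$

Write $\rho_t$ for its value along a solution of (1.1).

**Theorem 2.1:** *Let $c=0$ and $k_2\in(0,4)\setminus\{2,3\}$, and write $\Lambda=\Lambda(x^*)$.*

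*(a) If $\Lambda<0$, the equilibrium $(x^*,u^*)$ is unstable.*

*(b) If $\Lambda>0$, it is locally asymptotically stable, and every other solution starting near it satisfies*

$$\lim_{t\to\infty}t\rho_t^2=8/\Lambda.$$

*(c) Let $\Lambda>0$ and $v^*>0$. Let $\Gamma(s)$ be the supremum of $\limsup_t\rho_t$ over initial states in a fixed, sufficiently small neighborhood of the equilibrium and inputs with $|v_t-v^*|\le s$. Then, as $s\to0$,*

$$\frac{(16+o(1))\,s}{\Lambda\sqrt{4-k_2}}\le\Gamma(s)^3\le\frac{(32+o(1))\,s}{\Lambda\sqrt{4-k_2}}.$$

Thus the asymptotic decay is the same for all these values of $k_2$, and no ISS estimate with linear gain is possible.

**Proof:** Near the equilibrium no constraint is active. Put $e=x-x^*$, $p=u-u^*+(k_1+k_2)e$ and $\delta=v-v^*$. The loop becomes

$$p^+=p-k_2e,\qquad e^+=h(e)+p^++\delta,$$

where $h(e)=(1-k_1)e-f(x^*+e)+f(x^*)$.

Define $\omega\in(0,\pi)$ by $2\cos\omega=2-k_2$. The complex coordinate $e+i(k_2e/2-p)/\sin\omega$ has modulus $\rho$, and the linearization multiplies it by $\exp(i\omega)$. The input adds $\kappa\delta$ to it, where $|\kappa|=2/\sqrt{4-k_2}$.

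Since $k_2\ne2,3$, we have $\exp(ij\omega)\neq1$ for $j=1,\dots,4$. Under this condition the Neimark–Sacker normal form [14, Chapter 4] provides a polynomial change of coordinates, tangent to the identity, after which the unforced map is $\zeta\mapsto\exp(i\omega)\zeta(1+d|\zeta|^2)+O(|\zeta|^4)$. With $r=|\zeta|$, the forced map is therefore

$$\zeta^+=\exp(i\omega)\zeta(1+dr^2)+\kappa\delta+O(r^4+r|\delta|+\delta^2).\tag{2.1}$$

We find $\operatorname{Re}d$ by an area argument of Bendixson–Dulac type. Let $\delta=0$. With respect to the measure $\exp(-f''(x^*)p/k_2)\,de\,dp$, the Jacobian of the map is

$$h'(e)\exp(f''(x^*)e)=1-\tfrac12\Lambda e^2+O(|e|^3).$$

The mean of $e^2$ over the disc $|\zeta|\le r$ is $r^2/4+O(r^3)$. The map therefore multiplies the measure of this disc by $1-\Lambda r^2/8+O(r^3)$. By (2.1), the same factor equals $1+2r^2\operatorname{Re}d+O(r^3)$. Hence

$$r^+=r-\frac{\Lambda}{16}r^3+O(r^4).$$

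This proves (a) and the stability claim in (b). The limit in (b) follows from $(r^+)^{-2}=r^{-2}+\Lambda/8+O(r)$ and $\rho=r+O(r^2)$.

For (c), equation (2.1) gives

$$r^+\le r-\Lambda r^3/16+|\kappa|s+O(r^4+rs+s^2).$$

For fixed $\eta\in(0,1)$ and small $s$, the disc $r^3\le16(1+\eta)|\kappa|s/\Lambda$ is thus invariant and is reached from a fixed neighborhood. This is the upper bound.

For the lower bound, put $\theta=\arg\zeta+\omega-\arg\kappa$ and choose $\delta=s\operatorname{sign}(\cos\theta)$. When $r$ is of exact order $s^{1/3}$,

$$r^+=r-\Lambda r^3/16+|\kappa|s|\cos\theta|+o(s),\qquad\theta^+=\theta+\omega+o(1).$$

Since $|\cos|\ge\cos^2$, the average of $|\cos\theta|$ over $n$ steps is at least $\frac12-\frac1{2n\sin\omega}-o(1)$. Fix $n>1/(\eta\sin\omega)$ and let $r_s^3=8(1-\eta)|\kappa|s/\Lambda$. For small $s$, every block of $n$ steps that begins with $r\in[r_s/2,r_s]$ increases $r$. Single steps change $r$ by $O(s)$. A solution starting at $r=r_s$ therefore satisfies $r\ge r_s-O(s)$ forever. ◁

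## 3. Global Results

We now fix $f,a,b_{\min},b_{\max},v^*$ and $k_1\ge0$, and let $x^*$ and $k_2$ vary. The fixed data are subject to the following assumption.

**(H2)** *The function $f$ is unimodal, $\max f<b_{\max}+v^*$, and $f'+k_1\le1$ on $[0,a]$. There is $x_c\in(0,a)$ such that $f'+k_1$ is positive on $[0,x_c)$ and negative on $(x_c,a]$. Moreover, $f''(x_c)<0$, and (H1) holds with $x_c$ in place of $x^*$.*

For ALINEA, $x_c$ is the maximizer of $f$. Put

$$\lambda=-f''(x_c),\qquad\ell=\frac{\Lambda(x_c)}{2\lambda^2}.$$

**Theorem 3.1:** *Under (H2) there exist $k_0,C>0$ such that the following holds for every $k_2\in(0,k_0)$ and every set-point satisfying (H1), with $W=C\sqrt{k_2}\log(1/k_2)$.*

*(a) Suppose that $c+\ell k_2\ge k_2^{4/3}$. Every solution either converges to a gridlock equilibrium or satisfies $|x_t-x^*|\le W$ for all large $t$. If $c\ge0$, all solutions of the second kind converge to $(x^*,u^*)$. Whatever the sign of $c$, a solution with $x_s\le\min(x_{s-1},x^*)$ for some $s\geq1$ is of the second kind and has no spillback from time $s$ on.*

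*(b) Suppose that $c+\ell k_2\le-k_2^{4/3}$. Every solution with $x_s\le x_c-W$ for some $s$ has a spillback after time $s$. If there is no gridlock equilibrium, it has infinitely many.*

**Corollary 3.2:** *Under (H2), $k_0$ can be chosen so that the following holds for all $k_2\in(0,k_0)$ and all set-points satisfying (H1). If $\ell>0$ or $|c+\ell k_2|\ge k_2^{4/3}$, then these statements are equivalent:*

*(i) System (1.1) is ISS.*

*(ii) The equilibrium $(x^*,u^*)$ is globally asymptotically stable.*

*(iii) There is no gridlock equilibrium, $c\ge0$, and $c+\ell k_2>0$.*

For $\ell>0$ no parameters are excluded, and (iii) says that there is no gridlock equilibrium and $x^*\le x_c$. For either sign of $\ell$, the transition from (a) to (b) occurs at

$$x^*=x_c+\frac{f'''(x_c)+f''(x_c)^2}{2|f''(x_c)|^3}\,k_2+O(k_2^{4/3}).\tag{3.1}$$

The proofs use two facts and two lemmas. Write $k=k_2$, $\varepsilon=\sqrt k$ and $L=\log(1/\varepsilon)$, with $k$ always sufficiently small. Constants in $O(\cdot)$ depend only on the fixed data. The symbol $\tilde O(\cdot)$ allows an additional fixed power of $L$.

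Put $g(x)=f(x)+k_1x$, extended to a $C^1$ function that is affine on each side of $[0,a]$. By (H2) there is $\gamma\in(0,\lambda]$ with

$$g'(x)(x_c-x)\ge\gamma(x-x_c)^2\quad\text{for }x\in[-1,a].\tag{3.2}$$

Let $\bar x=a-v^*-b_{\max}$ and $x_J=a-\max f$, so that $\max(x^*,x_c)<\bar x<x_J$. A spillback at time $t$ forces $x_t>\bar x$ and $x_{t+1}=a-f(x_t)\ge x_J$.

Along a solution, set

$$q_t=u_t+v^*,\qquad y_t=x_t-x_{t-1},\qquad z_t=q_t+k_1x_t.$$

Then $y_{t+1}\le q_t-f(x_t)=z_t-g(x_t)$, with equality unless there is a spillback at time $t$. Define

$$T(x,y)=y-g(x)+g(x-y)-k(x-x^*),$$

which is nondecreasing in $y$ and in $x^*$. If there is no spillback at time $t-1$, then (1.1) gives

$$q_t-f(x_t)=\text{the projection of }T(x_t,y_t)\text{ onto }\big[b_{\min}+v^*-f(x_t),\ b_{\max}+v^*-f(x_t)\big].\tag{3.3}$$

For some fixed $m>0$, the right endpoint of this interval is always at least $m$, and the left endpoint is at most $-m$ when $x_t$ is near $x_c$.

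**FACT I:** *(i) If $y_t\le0$ and $x_t\ge x^*$, then $y_{t+1}\le0$. (ii) If $y_t\ge0$ and $x_t<x^*$, then $y_{t+1}>0$. (iii) If $x_t$ is eventually monotone, the solution converges to $(x^*,u^*)$ or to a gridlock equilibrium.*

**Proof of Fact I:** (i) After a spillback at time $t-1$ we have $x_c<x_t\le x_{t-1}$, so
$$y_{t+1}\le a-x_t-f(x_t)=f(x_{t-1})-f(x_t)\le0.$$
Otherwise $f(x_{t-1})\ge q_{t-1}$, and unimodality gives $f(x_t)\ge\min(f(x^*),f(x_{t-1}))\ge b_{\min}+v^*$. Since also $T(x_t,y_t)\le T(x_t,0)\le0$, the claim follows from (3.3).

(ii) There is no spillback at time $t-1$ or $t$, so $y_{t+1}\ge\min(T(x_t,0),m)>0$.

(iii) A limit below $x^*$ would force $u_t=b_{\max}$ and $y_{t+1}\ge m$ for all large $t$, which is impossible. A limit above $x^*$ forces $u_t=b_{\min}$ for large $t$ and gives a gridlock equilibrium. If the limit is $x^*$, then $q_t\to f(x^*)$. ◁

**FACT II:** *Let $|p-x_c|=O(\varepsilon)$, $\lambda_p=-f''(p)$ and $\beta_p=-f'''(p)/(2\lambda_p^2)$. Introduce the coordinates*

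$$x=p+\varepsilon X/\lambda_p,\qquad y=\varepsilon^2Y/\lambda_p,$$

*and put $\hat T=\lambda_pT/\varepsilon^2$ and $r=|X|+|Y|$. For $r=\tilde O(1)$,*

$$\hat T=Y-\varepsilon X(1-Y)+\varepsilon^2\big(\beta_pX^2Y-\tfrac12Y^2\big)-g'(p)Y+\lambda_p(x^*-p)+\tilde O(\varepsilon^3r^3).\tag{3.4}$$

**Proof of Fact II:** Write $g(x)-g(x-y)=y\int_0^1g'(x-sy)\,ds$ and expand $g'$ to second order at $p$. ◁

Except in Lemma 3.4, we use these coordinates with $p=x_c$. Write $\beta=\beta_{x_c}=\frac12-\ell$ and $\mu=\lambda(x^*-x_c)/k$. For bounded $\mu$ we have $c=-\mu k+O(k^2)$. For all $\mu$, (3.2) shows that $c$ has the sign of $-\mu$ and that $|c|\ge\gamma|\mu|k/\lambda$. Thus, in the two cases of Theorem 3.1,

$$\mu\le\ell-\tfrac12k^{1/3}\ \text{ in case (a)},\qquad\mu\ge\ell+\tfrac12k^{1/3}\ \text{ in case (b)}.\tag{3.5}$$

The first lemma gives barriers for the speed at which the reservoir fills. Put $K=2\lambda/\gamma\ge2$ and

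$$\psi_\pm(X)=1-\varepsilon\beta X\pm\varepsilon^2\sinh X,\qquad\Psi_\pm=\max(0,\min(\psi_\pm,K)).$$

The set where $-1\le\psi_\pm\le K+1$ lies in $|X|<3L$. Within distance one of this set, $\varepsilon^2\cosh X$ and $\psi_\pm'$ are $O(1)$. Hence $\Psi_\pm$ have Lipschitz constants $O(1)$, and

$$Y\mapsto Y-\Psi_\pm(X+\varepsilon Y)\quad\text{is increasing}.\tag{3.6}$$

Also, $(\Psi_-,\Psi_+)=(K,0)$ for $X\le-3L$, and $(\Psi_-,\Psi_+)=(0,K)$ for $X\ge3L$.

**Lemma 3.3:** *Let $X$ correspond to a point of $[0,a]$.*

*In case (a), $Y\le\Psi_-(X)$ and $Y'\le\max(\hat T(X,Y),0)$ imply $Y'\le\Psi_-(X+\varepsilon Y')$.*

*In case (b), $Y\ge\Psi_+(X)$ and $Y'\ge\min(\hat T(X,Y),K)$ imply $Y'\ge\Psi_+(X+\varepsilon Y')$.*

**Proof:** The function in (3.6) is nonpositive at $0$ and nonnegative at $K$. By (3.5), (3.6) and the monotonicity of $T$, it suffices to treat

$$\mu=\ell\pm\tfrac12k^{1/3},\qquad Y=\Psi_\pm(X),\qquad Y'=\hat T(X,Y).$$

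We have $\hat T(X,0)=-\varepsilon X+\varepsilon^2\mu$ and $\hat T(X,K)-K=-Kg'(\xi)-\varepsilon X+\varepsilon^2\mu$, where $\xi\in[x-Kk/\lambda,x]$. By (3.2) and the choice of $K$,

$$X\,\hat T(X,0)<0\quad\text{and}\quad X\big(\hat T(X,K)-K\big)>0\qquad\text{for }|X|\ge1.\tag{3.7}$$

Next suppose that $-1\le\psi_\pm(X)\le K+1$, and let $Z=\hat T(X,\psi_\pm(X))$. Substitution in (3.4) gives

$$Z-\psi_\pm(X)=\varepsilon^2(\mu-\tfrac12)\pm\varepsilon^3X\sinh X+\tilde O(\varepsilon^3+\varepsilon^4\cosh X),$$

$$\psi_\pm(X+\varepsilon Z)-\psi_\pm(X)=-\varepsilon^2\beta+O(\varepsilon^3\cosh X)+\tilde O(\varepsilon^3).$$

Subtracting, we obtain

$$\pm\big(Z-\psi_\pm(X+\varepsilon Z)\big)=\tfrac12\varepsilon^{8/3}+\varepsilon^3\big(X\sinh X+O(\cosh X)\big)+\tilde O(\varepsilon^3)>0,\tag{3.8}$$

because $X\sinh X-M\cosh X$ is bounded below for every fixed $M$.

In case (a) we may assume $Y'>0$. Then $\psi_-(X)>0$, since otherwise $X>1$ and $Y=0$, contrary to (3.7). Moreover $Y'\le K$. For $X\le-1$ this follows from (3.7), and for $X>-1$ from $Y'=Y+o(1)\le1+o(1)$. It remains to show that $Y'\le\psi_-(X+\varepsilon Y')$. If $\psi_-(X)\le K+1$, then $Y'\le Z$, and the claim follows from (3.8) and the bound on $\psi_-'$. If $\psi_-(X)>K+1$, that bound gives $\psi_-(X+\varepsilon Y')\ge K$.

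In case (b) we may assume $Y'<K$, and then $\psi_+(X)<K$ by (3.7). Moreover $Y'\ge0$, by (3.7) for $X\le-1$ and by $Y'\ge1-o(1)$ for $X>-1$. If $\psi_+(X)\ge-1$, then $Y'\ge Z$, and (3.8) yields $Y'\ge\psi_+(X+\varepsilon Y')$ in the same way. If $\psi_+(X)<-1$, then $\psi_+(X+\varepsilon Y')\le0$. ◁

The second lemma excludes all small sustained oscillations, periodic or not.

**Lemma 3.4:** *In case (a), suppose that $c\ge0$ and $|x^*-x_c|=O(\varepsilon)$. Let $\nu$ be a probability measure that is invariant under $(x,y)\mapsto(x+T(x,y),T(x,y))$ and supported in a rectangle $|x-x^*|\le O(\varepsilon L)$, $|y|\le O(kL^2)$. Then $\nu$ is the point mass at $(x^*,0)$.*

**Proof:** Use Fact II with $p=x^*$, so that $\beta_p=\beta+O(\varepsilon)$. Put $\sigma=c/\varepsilon=O(1)$. The map becomes

$$F=F_0+(\varepsilon,1)\big(-cY+\tilde O(\varepsilon^3r^3)\big),\tag{3.9}$$

where

$$F_0=(X+\varepsilon Y_0,\,Y_0),\qquad Y_0=Y-\varepsilon X(1-Y)+\varepsilon^2G,\qquad G=\beta_pX^2Y-\tfrac12Y^2.$$

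Define

$$w=\exp(Y-X^2/2),\qquad[Q]=\int Qw\,d\nu,\qquad A=[Y^2],\qquad B=[X^2Y^2].$$

The quotient $(w\circ F_0)/w$ is the exponential of $\varepsilon$ times a polynomial in $X,Y,\varepsilon$, and

$$\frac{w\circ F_0}{w}=1-\varepsilon X+\varepsilon^2\Big(G+X^2(1-Y)+\frac{X^2-Y^2}2\Big)+\tilde O(\varepsilon^3).\tag{3.10}$$

Say that a smooth function of $(X,Y)$ has *order $j$* if its derivatives of order less than $j$ vanish at the origin, and its derivatives up to order four are $\tilde O(1)$ on the rectangle. For a fixed polynomial $Q$ of order $j\in\{2,3,4\}$, Taylor's formula in $\varepsilon$ gives

$$(wQ)\circ F_0-wQ=w(\varepsilon DQ+\varepsilon^2\Theta),\qquad DQ:=YQ_X-X(1-Y)Q_Y-XQ,$$

with $\Theta$ of order $j$. The integral of $(wQ)\circ F-wQ$ is zero by invariance. Together with (3.9), this yields

$$[DQ]=-\varepsilon[\Theta]+\tilde O\big(\sigma[|Y|r]+\varepsilon^2[r^4]\big).\tag{3.11}$$

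*Step 1: bounds on the moments.* Since $D(XY)=Y^2-X^2$, (3.11) and the Cauchy–Schwarz inequality give

$$[r^2]\le4A+\tilde O(\varepsilon)[r^2]+\tilde O(1)\sqrt{A[r^2]}.$$

Hence $[r^2]=\tilde O(A)$. Next,

$$D(X^3Y)=3X^2Y^2-X^4,\qquad D(XY^3)=Y^4-3X^2Y^2+2X^2Y^3.$$

Applying (3.11) and absorbing the terms $\tilde O(\varepsilon)[r^4]$, we get $[r^4]=\tilde O(B+\sigma A)$.

Let $M_3=\max_{0\le i\le3}|[X^iY^{3-i}]|$. For a cubic form $Q$ we have $DQ=(Y\partial_X-X\partial_Y)Q+O(r^4)$. The operator $Y\partial_X-X\partial_Y$ is invertible on cubic forms, its eigenvalues being $\pm i$ and $\pm3i$. A function of order 3 is a cubic form with coefficients $\tilde O(1)$, plus $\tilde O(r^4)$. Thus (3.11) gives $M_3=\tilde O(\varepsilon M_3+B+\sigma A)$, and so $M_3=\tilde O(B+\sigma A)$.

Consequently, for every function $\Theta$ and every fixed polynomial $Q$ of order 3,

$$[\Theta]=\tilde O(B+\sigma A),\qquad[DQ]=\tilde O(\varepsilon B+\sigma A).\tag{3.12}$$

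*Step 2: a balance identity.* The function $w(1-Y)$ is the classical first integral at a canard point [8]. We correct it to

$$H=w\big(1-Y+\tfrac12\varepsilon XY\big)=1-\tfrac12(X^2+Y^2-\varepsilon XY)+O(r^3).$$

From (3.10) and $1-Y_0=(1-Y)(1+\varepsilon X)-\varepsilon^2G$ we find

$$H\circ F_0-H=w\Big(\varepsilon^2\big(Y^3-\tfrac32X^2Y+(1-\beta_p)X^2Y^2\big)+\varepsilon^3\Theta\Big).$$

Here $\Theta$ has order 3, because the linear part of $F_0$ preserves $X^2+Y^2-\varepsilon XY$ exactly. The coefficient of $\varepsilon^2$ equals

$$(\tfrac12-\beta_p)X^2Y^2+D\big(XY^2+\tfrac16X^3(1-Y)\big).$$

On the segment from $F_0(X,Y)$ to $F(X,Y)$ we have $\varepsilon H_X+H_Y=w(X,Y)(-Y+\tilde O(\varepsilon r))$. Hence

$$H\circ F-H\circ F_0=w\big(cY^2+\tilde O(\varepsilon cr^2+\varepsilon^3r^4)\big).$$

Integrating $H\circ F-H$ and using Step 1, we obtain

$$\big(1+\tilde O(\varepsilon)\big)\,cA+k\ell'B=0,\qquad\text{where }\ell'=\ell+\tilde O(\varepsilon).\tag{3.13}$$

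*Step 3: conclusion.* If $\ell'>0$, both terms in (3.13) are nonnegative. Then $B=\sigma A=0$, and so $[r^4]=0$.

If $\ell'\le0$, use the identity

$$X^2(1-Y)^2=Y^2-X^2Y^2-D\big(XY+\tfrac23X^3(1-Y)\big).$$

Its left side is nonnegative, so (3.11) gives $B\le(1+\tilde O(\varepsilon+\sigma))A$. By (3.13),

$$\big(c+\ell k+\tilde O(\varepsilon c+\varepsilon^3)\big)A\le0.$$

The factor in parentheses is positive, since $c+\ell k\ge\varepsilon^{8/3}$ and $\varepsilon c=\varepsilon(c+\ell k)+O(\varepsilon^3)$. Therefore $A=0$ and $[r^2]=0$. In both cases $\nu$ is concentrated at $r=0$. ◁

**Proof of Theorem 3.1(a):**

*Step 1: an upper bound on the storage.* Suppose that $y_s\le0$ and $x_s\le x^*$. There is no spillback at time $s-1$, so $f(x_{s-1})\ge b_{\min}+v^*$. The set $\{f\ge b_{\min}+v^*\}$ is an interval containing a neighborhood of $x_c$. Its left endpoint $x_l$ satisfies $f(x_l)=b_{\min}+v^*$. Since $x-f(x)$ is nondecreasing, $x_t\ge x_l$ for all $t\ge s-1$.

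Thus, as long as $X_t<3L$, there is no spillback and (3.3) gives $y_{t+1}\le\max(T(x_t,y_t),0)$. Initially $Y_s\le0\le\Psi_-(X_s)$ and $X_s<3L$. Lemma 3.3 propagates the inequality $Y_t\le\Psi_-(X_t)$, which forbids an upward step into $X\ge3L$. By induction,

$$x_t<x_c+3\varepsilon L/\lambda,\qquad y_t\le Kk/\lambda\qquad\text{for all }t\ge s.\tag{3.14}$$

This excludes spillback. It also excludes convergence to a gridlock equilibrium, since $f>b_{\min}+v^*$ on $[x^*,x_c+3\varepsilon L/\lambda]$.

By Fact I(iii), it remains to consider solutions for which $x_t$ is not eventually monotone. Choose $s$ with $y_s\le0<y_{s+1}$. Fact I(i) gives $x_s<x^*$, so (3.14) applies.

*Step 2: such solutions require $|x^*-x_c|=O(\varepsilon)$.* Suppose that $x^*\le x_c-2\varepsilon/\gamma$. Then $g'\ge2\varepsilon$ on $[-1,x^*]$. Put $d_t=x^*-x_t$. If $d_t>0$ and $y_t\le\varepsilon d_t/(1-\varepsilon)$, then

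$$y_{t+1}\le\Big(\frac{(1-2\varepsilon)\varepsilon}{1-\varepsilon}+\varepsilon^2\Big)d_t\le\varepsilon d_t,\qquad d_{t+1}\ge(1-\varepsilon)d_t.$$

Both inequalities therefore persist from time $s$ on. By Fact I(ii), $x_t$ increases forever, a contradiction. Together with (3.5), this proves the claim.

*Step 3: a lower bound on the storage.* Let

$$I=\{x:|x-x_c|\le3\varepsilon L/\lambda\},\qquad\bar z=\min_Ig-kL=g(x_c)-O(kL^2).$$

By Fact I(ii) there is $t_0\ge s$ with $x_{t_0}<x^*\le x_{t_0+1}$. Then $x_{t_0}\in I$ and $z_{t_0}>g(x_{t_0})>\bar z$. By (3.14) the regulator does not reach $b_{\max}$, so

$$z_t\ge z_{t-1}-k(x_t-x^*)\qquad\text{for }t>t_0.$$

Consider a maximal block of consecutive times $t>t_0$ with $z_t<\bar z$. Within it, $x_t>x^*$ implies $y_{t+1}<-kL$. Also, $x_t\le x^*$ implies $x_{t+1}\le x^*-g(x^*)+z_t<x^*$. The block therefore contains $O(1/\varepsilon)$ times with $x_t>x^*$, and each lowers $z$ by $O(k\varepsilon L)$. Hence $z_t\ge g(x_c)-C_1kL^2$ for all $t\ge t_0$, with $C_1$ fixed.

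By (3.2) there is a fixed $C_2$ such that $x_-=x_c-C_2\varepsilon L$ satisfies $x_-\le x_{t_0}$ and $g(x_-)\le g(x_c)-C_1kL^2$. Since $x-g(x)$ is nondecreasing, $x_t\ge x_-$ for all $t\ge t_0$. We conclude that

$$|x_t-x^*|=O(\varepsilon L),\qquad|y_t|=O(kL^2)\qquad\text{for }t>t_0.$$

This gives the bound $W$. It also shows that neither endpoint in (3.3) is active, so $y_{t+1}=T(x_t,y_t)$.

*Step 4: convergence when $c\ge0$.* Any weak limit point of the empirical measures of $(x_t,y_t)$ is invariant. By Lemma 3.4, the solution comes arbitrarily close to the equilibrium. The equilibrium is locally asymptotically stable. For $c>0$ this follows from the linearization. For $c=0$ we have $x^*=x_c$ and $\ell>0$, so it follows from Theorem 2.1. Hence the solution converges. ◁

**Proof of Theorem 3.1(b):** Take $C$ so that $W\ge3\varepsilon L/\lambda$. By (3.5), $x^*\ge x_c-O(k)$.

Suppose that $x_s\le x_c-W$ and that no spillback follows. By Fact I(iii) there is a first $t_0>s$ with $y_{t_0}\ge0$. Then $\Psi_+(X_{t_0-1})=0$, so (3.6) gives $Y_{t_0}\ge\Psi_+(X_{t_0})$. By (3.3) and Lemma 3.3, $Y_t\ge\Psi_+(X_t)$ for all $t\ge t_0$. The storage is therefore nondecreasing, with limit at least $x^*$. But $\Psi_+\ge\frac12$ for $X\ge-1$, which contradicts $y_t\to0$.

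Now suppose that there is no gridlock equilibrium and that there is a last spillback. By Fact I(iii) the storage decreases at some later time. At the first such time $\tau$ we have $x_\tau\ge x_J$ and $z_\tau<g(x_\tau)\le g(x_J)$. Whenever $y_t\le0$, the regulator equation gives

$$z_t\le z_{t-1}+k\max(0,x^*-x_t).\tag{3.15}$$

By Fact I(i), Fact I(iii) and (3.15), the storage descends to $[0,\bar x]$, and $z_t\le g(x_J)$ before it arrives.

Put $2\eta=g(\bar x)-g(x_J)>0$, and fix $\underline x\in(0,x_c)$ with $g(\underline x)\ge g(\bar x)$. During the next $\lfloor\eta/(ka)\rfloor$ steps, and as long as $x_t\ge\underline x$, induction with (3.15) gives $z_t\le g(x_J)+\eta$ and $y_{t+1}\le-\eta$. For small $k$ the storage therefore falls below $\underline x<x_c-W$. The first part of the proof then produces another spillback, a contradiction. ◁

**Proof of Corollary 3.2:** Statement (i) implies (ii) by definition.

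Assume (ii). There is then no gridlock equilibrium, and $c\ge0$ because the linearization has determinant $1-c$. The inequality $c+\ell k>0$ is automatic if $\ell>0$, and otherwise follows from Theorem 3.1(b). This proves (iii).

Assume (iii). For small $k$ we have $c+\ell k\ge k^{4/3}$. Theorem 3.1(a) and the local stability noted in Step 4 of its proof give (ii).

Finally, assume (ii). The state space is compact, so convergence is uniform and a $\mathcal{KL}$ estimate holds. For every $\mathcal{KL}$ function $\phi$ there are $\alpha,\bar\alpha\in\mathcal K_\infty$ with $\alpha(\phi(s,t))\le\bar\alpha(s)e^{-t}$ [16, Proposition 7]. Hence

$$V=\sum_{t\ge0}\alpha\big(|(x_t-x^*,u_t-u^*)|\big),$$

taken along the nominal solution, is a continuous positive definite function of the initial state. Since $V$ is uniformly continuous and (1.1) is Lipschitz in $v$, there is $\chi\in\mathcal K$ with

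$$V^+\le V-\alpha\big(|(x-x^*,u-u^*)|\big)+\chi(|v-v^*|).$$

Thus $V$ is an ISS-Lyapunov function, and (i) follows from [15, Lemma 3.5]. ◁

## 4. Illustrative Examples

In all three examples the regulator is ALINEA, that is, $k_1=0$.

**Example 4.1:** Take the plant of [1, Example 4.1]: $f(x)=x\exp(-x/10)$, $a=16.8$, $v^*=2.678794$, $b_{\min}=0$, $b_{\max}=3.1$. Assumption (H2) holds with $x_c=10$. There is no gridlock equilibrium, because $f(a)>v^*$. We find

$$\Lambda(10)=\frac{2e+1}{100e^2},\qquad\ell=e+\tfrac12.$$

For small $k_2$, the loop is ISS exactly for the admissible set-points $x^*\le10$, including the capacity point. At $x^*=10$ the amplitude decays like $30.3/\sqrt t$. Slightly larger set-points give small oscillations. By (3.1), recurrent spillback begins at $x^*\approx10+87.5\,k_2$. In the low-gain range, lowering the gain thus reduces the tolerance to an overestimated set-point.

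For the family $f(x)=px\exp(-\theta x^\delta)$ used in [1], the value of $\Lambda$ at the maximizer has the sign of $3-\delta+p\delta e^{-1/\delta}$. It is positive whenever $\delta\le3$, and negative for $\delta>3$ and small $p$. ◁

**Example 4.2:** Let $f(x)=x/4-x^3/1200$, $a=14$, $v^*=1$, $b_{\min}=0$, $b_{\max}=1$. This outflow is strictly concave, (H2) holds with $x_c=10$, and $\ell=-\frac12$. Again $f(a)>v^*$, so the equilibrium is unique.

For $x^*=10-5k_2$ we have $c=k_2/4+O(k_2^2)$. For small $k_2$ the equilibrium is locally exponentially stable, and all necessary conditions of [1, Theorem 3.5] hold. Nevertheless, every solution with initial storage at most $9$ spills back infinitely often. Lowering the set-point to $10-11k_2$ makes the loop ISS. ◁

**Example 4.3:** For a quadratic (Greenshields) outflow, $\Lambda=\lambda^2$ and $\ell=\frac12$. The continuous-time loop has a center at capacity, by symmetry, so the asymptotic stability in Theorem 2.1 is an effect of sampling. The threshold can be checked directly here. Wherever the quadratic formula for $f$ applies,

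$$T(x,k_2/\lambda)=\frac{k_2}{\lambda}\Big(1-c-\frac{k_2}2\Big).$$

On the line $c+k_2/2=0$, the unconstrained loop thus has a solution that crosses capacity at the constant speed $k_2/\lambda$. This is an exact canard. ◁

## 5. Concluding Remarks

For the model (1.1), ALINEA at capacity lies on the boundary of linear stability. Apart from the cases listed below, the sign of $f'''+(f'')^2$ decides its local stability (Theorem 2.1). Under (H2) and for small integral gain, the same number locates the onset of breakdown (Theorem 3.1) and determines whether the linear test is reliable globally (Corollary 3.2).

Locally, we have not treated $\Lambda(x^*)=0$ or the resonant gains $k_2=2,3$. Globally, the bound $k_0$ has not been made explicit, and the dynamics inside the strip $|c+\ell k_2|<k_2^{4/3}$ are not classified. Uncertain outflows and input delays are also outside the scope of these results.
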